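# Learning as a Nash Equilibrium in Linear-Quadratic Mean-Field Games: Optimal Regret with Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ selfish agents who play a discrete-time linear-quadratic mean-field game with unknown dynamics. They see only the states along one trajectory, with no simulator, communication or payments. Two difficulties arise: i) the data are generated in closed loop, and ii) an agent can distort its own trajectory to mislead the others. We construct a learning algorithm whose regret per agent over $T$ steps, measured against an exact equilibrium of the $N$-agent game, is $O(\log(2+T/N))$. No algorithm, even a centralized one, achieves a better order. Moreover, no agent can save more than $O(\log(2+T/N))$ in total cost by deviating, even if it knows the model. The algorithm is therefore itself an exact Nash equilibrium of the average-cost game, for every $N\ge2$ and every model in the uncertainty set. No contraction assumption is used. We also show, in a scalar game, that certainty equivalence with a common estimate cannot do this: whatever the estimator, either regret or the gain from deviating is $\Omega(T^{1/3})$.

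## I. Introduction

Mean-field games (MFGs) [2], [3] describe how large populations of selfish agents behave. Zaman, Zhang, Miehling and Başar [1] asked whether this behavior can be learned in a non-stationary linear-quadratic MFG (LQ-MFG). Under a contraction assumption, they showed that the equilibrium mean field evolves linearly. They then proposed an actor-critic method that calls a mean-field simulator and outputs an approximate Nash equilibrium (NE) of the finite-population game.

Such a guarantee concerns only the output of learning. In the game of [1] itself, the agents must learn while they play. They pay for every error, and nothing obliges them to run the algorithm. We ask how much learning must cost, and whether selfish agents can learn at that cost.

The two goals conflict. Fast learning requires pooling the population's data. But actions are hidden, so an agent can bias the pool. A small distortion costs that agent only a second-order amount, while the resulting error in the others' gains changes its cost at first order.

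**Contribution.** (**1**) For a generic stabilizable model with at most as many inputs as states, we construct an exact NE for every $N$, without a contraction assumption (Proposition 1 and Lemma 1). (**2**) We show that the minimax regret of learning it is $\Theta(\log(2+T/N))$, uniformly in $N$ and $T$ (Theorems 1 and 3). (**3**) Our main result is that the optimal algorithm is self-enforcing: every unilateral deviation gains $O(\log(2+T/N))$ in total (Theorem 2). (**4**) We show that acting on one common estimate cannot give this guarantee (Theorem 4).

**Related Work.** The method of [1] was extended to several populations in [5], and [6] removes the simulator for stationary finite-state MFGs. Asymptotic equilibrium properties of adaptive controllers are proved in [7] for large populations and in [8] for zero-sum games. Convergence rates for uncoupled learners in LQ games appear in [9].

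The closest results are [10] and [11]. Cohen, He and Wang [10] obtain Bayesian regret $O(\sqrt{T\log T})$ and an ergodic NE property for Thompson sampling. There the input matrix is known, and each player sees only its own state, so no one can manipulate another's estimate. Gagrani et al. [11] obtain Bayesian regret $\tilde O(\sqrt T)$ for cooperative mean-field teams. To our knowledge, neither the minimax rate in $(N,T)$ nor a logarithmic bound on strategic manipulation was known.

For one agent the minimax regret has order $\sqrt T$ [12]. It becomes logarithmic when structure restores closed-loop identifiability [13]–[15], and here the coupling supplies that structure. Requiring learning algorithms to be in equilibrium goes back to [4], and [16] studies strategic data sharing in mean estimation.

We borrow several tools. Our estimator modifies $W$-decorrelation [18]. Our leave-one-out correction has the algebraic form of the balanced transfers in [17], but is applied to actions. The Riccati argument uses Bougerol's metric [19]. Stable invariant subspaces replace contraction conditions for limiting LQ mean-field models in [20]. The regret lower bound combines the perturbation in [12] with the van Trees method, as in [21].

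Section II constructs the equilibrium, Section III gives the algorithm, Section IV proves the bounds, and Section V concludes.

## II. Linear-Quadratic Mean-Field Games

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|x|_M^2=x^\top Mx$, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$.

There are $N\ge2$ agents. Agent $n$ has state $Z^n_t\in\mathbb R^m$, action $U^n_t\in\mathbb R^p$, and dynamics

$$Z^n_{t+1}=AZ^n_t+BU^n_t+W^n_t. \tag{1}$$

The variables $Z_0^n\sim\mathcal N(\nu_0,\Sigma_0)$ and $W^n_t\sim\mathcal N(0,\Sigma_w)$ are independent. Put $\epsilon=1/(N-1)$, $\gamma=1+\epsilon$, and

$$\bar Z=\frac1N\sum_jZ^j,\qquad \tilde Z^n=Z^n-\bar Z,\qquad Y^n=\epsilon\sum_{j\ne n}Z^j,\qquad e^n=Z^n-Y^n.$$

Then $e^n=\gamma\tilde Z^n$ and $\bar Z=Y^n+e^n/N$. As in [1], an agent observes all current and past states, and only its own actions. A control law is any measurable, possibly randomized, function of this information. Under a joint law $\pi$, agent $n$ pays

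$$J^n_T(\pi)=\mathbb E\sum_{t<T}\big(|e^n_t|^2_{C_Z}+|U^n_t|^2_{C_U}\big), \tag{2}$$

and its average cost is $\limsup_T J_T^n/T$.

Call $\theta=[A\ B]$ *regular* if $(A,B)$ is stabilizable, $B$ has rank $p$, and $A$ has no eigenvalue of modulus $0$ or $1$. When $p\le m$, the regular models form an open set of full measure.

**Assumption 1.** The matrices $C_Z,C_U,\Sigma_0,\Sigma_w$ are positive definite. The unknown $\theta$ lies in a known compact set $\Theta$ of regular models. A known gain $K_0$ makes $A-BK_0$ stable throughout $\Theta$.

The data $\Theta,K_0,C_Z,C_U,\nu_0,\Sigma_0,\Sigma_w$ are fixed and known. Constants $c,C>0$ and $\rho\in(0,1)$ depend only on these data, and never on $N$, $T$ or a deviation. The one exception is Theorem 4, where $N$ is fixed.

Since $(A,B)$ is stabilizable and $A$ has no unimodular eigenvalue, the Riccati equation with zero state weight has a stabilizing solution $\Pi\succeq0$, analytic in $\theta$ [22]. Explicitly, with

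$$S=C_U+B^\top\Pi B,\qquad G=S^{-1}B^\top\Pi A,\qquad F=A-BG,$$

the matrix $F$ is stable and

$$|u|^2_{C_U}+|Az+Bu|_\Pi^2-|z|^2_\Pi=|u+Gz|_S^2. \tag{3}$$

Also $F=(I+BC_U^{-1}B^\top\Pi)^{-1}A$ is invertible. If $A$ is stable, then $\Pi=0$ and $G=0$.

**Proposition 1.** *For regular $\theta$ and $\epsilon\in[0,1]$, the equations*

$$P=C_Z+K^\top SK+L^\top PL,\qquad SK=B^\top PL,\qquad L=F-\gamma BK \tag{4}$$

*have a unique solution with $P\succ0$. It is analytic in $(\theta,\epsilon)$, $L$ is stable, and $K$ has rank $p$.*

*Proof.* Given $P\succ0$, the last two equations give $K=(S+\gamma B^\top PB)^{-1}B^\top PF$. Let $\mathcal T(P)$ be the resulting right side of the first equation. This $K$ minimizes $\gamma K^\top SK+L^\top PL$, so comparison with $K=0$ gives $\mathcal T(P)\preceq C_Z+F^\top PF$. Let $\bar P$ solve $\bar P=C_Z+F^\top\bar PF$. The compact convex set $\mathcal P=\{C_Z\preceq P\preceq\bar P\}$ is then invariant and contains every positive definite fixed point.

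Differentiate in the direction $dP=P^{1/2}XP^{1/2}$. We obtain $dK=(S+\gamma B^\top PB)^{-1}B^\top dP\,L$, and hence

$$d\mathcal T=L^\top P^{1/2}(X-EX-XE)P^{1/2}L,\qquad E=\epsilon P^{1/2}B(S+\gamma B^\top PB)^{-1}B^\top P^{1/2}.$$

Here $0\preceq E\preceq(\epsilon/\gamma)I\preceq I/2$. Diagonalizing $E$ gives $|X-EX-XE|\le|X|$. Since $L^\top PL\preceq\mathcal T(P)-C_Z$, for $P\in\mathcal P$ we get

$$|\mathcal T(P)^{-1/2}\,d\mathcal T\,\mathcal T(P)^{-1/2}|\le\Big(1-\frac{\lambda_{\min}(C_Z)}{\lambda_{\max}(\bar P)}\Big)|X|.$$

Thus $\mathcal T$ is a contraction for the path metric on $\mathcal P$ with length element $|P^{-1/2}dP\,P^{-1/2}|$, which is equivalent to the Euclidean metric. This proves existence and uniqueness, and the implicit function theorem gives analyticity.

The first equation in (4) makes $L$ stable. Finally, $L=(I+\gamma BS^{-1}B^\top P)^{-1}F$ is invertible, so $K=S^{-1}B^\top PL$ has rank $p$. ∎

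Put $H=G+\gamma K$, so that $L=A-BH$. The equilibrium feedback will be

$$u^n_\theta=-GZ^n-Ke^n=-G\bar Z-H\tilde Z^n. \tag{5}$$

Write $d^n=U^n-u^n_\theta$. If the other agents use (5), then $\mathbb E_te^n_{t+1}=Le^n_t+Bd^n_t$, where $\mathbb E_t$ conditions on all states and actions up to time $t$. With $V_t=|Z^n_t|_\Pi^2+|e^n_t|_P^2$, equations (3) and (4) give

$$|e^n_t|^2_{C_Z}+|U^n_t|^2_{C_U}+\mathbb E_tV_{t+1}-V_t=J^*+|d^n_t|^2_{S+B^\top PB}, \tag{6}$$

where $J^*=\operatorname{Tr}((\Pi+\gamma P)\Sigma_w)$.

We also need best responses to incorrect gains $\kappa=(\hat G,\hat H)$. Consider the single-agent problem with state $x=(Z,Y)$, running cost $|Z-Y|_{C_Z}^2+|U|^2_{C_U}$, dynamics (1) for $Z$, and

$$Y_{t+1}=(A-B\hat G)Y_t+\frac{\epsilon}{\gamma}B(\hat H-\hat G)(Z_t-Y_t)+\bar W_t, \tag{7}$$

where $\bar W_t\sim\mathcal N(0,\epsilon\Sigma_w)$ is independent noise. Note that $\epsilon/\gamma=1/N$. For $\kappa^*=(G,H)$, this is the problem an agent faces against (5).

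Let $\lambda=\lambda_{\min}(C_Z)/2$. Part (b) below shows that an agent cannot profit even if its losses are capped.

**Lemma 1.** *For $|\kappa-\kappa^*|\le c$, this problem has a stabilizing Riccati solution $P_\kappa$, with feedback $u_\kappa$ and average cost $\mathcal J(\kappa)$, and $\mathcal J(\kappa^*)=J^*$. Moreover:*

*(a) The first two derivatives of $\mathcal J$ are bounded by $C/N$, and*

$$|u_\kappa(x)-u_{\kappa^*}(x)|\le C|\kappa-\kappa^*|\,(|Z|/N+|Y|).$$

*(b) For any initial state and nonanticipative control, the realized cost $\mathcal C$ of $h\le\tau$ steps satisfies*

$$\mathbb E\min(\mathcal C,\lambda\tau^{3/2})\ge h\mathcal J(\kappa)-C.$$

*Proof.* At $\kappa^*$, identity (6) supplies a Riccati solution. Its closed loop is triangular in $(Z-Y,Y)$ with diagonal blocks $L$ and $F$, so it is stabilizing. By the implicit function theorem and compactness, it extends smoothly in $(\theta,\epsilon,\kappa)$ to a uniform neighborhood, on which we may take $A-B\hat G$ uniformly stable.

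At $\epsilon=0$, the process $Y$ is autonomous, noiseless and decaying. Neither $\mathcal J$ nor the coefficient of $Z$ in $u_\kappa$ then depends on $\kappa$. Their $\kappa$-derivatives are therefore $O(\epsilon)$, which proves (a).

For (b), let $P_r\preceq P_\kappa$ be the $r$-step Riccati matrix with zero terminal cost. Along a noiseless optimal $r$-step path, the cost from time $t$ onward is at most $C|x_t|^2$. Since $Y$ is a stable filter of $Z-Y$, this gives $\sum_{i=t}^r|x_i|^2\le C|x_t|^2$ for every $t$. Hence $|x_r|^2\le C\rho^r|x_0|^2$. From $|x_0|^2_{P_\kappa}\le|x_0|^2_{P_r}+|x_r|^2_{P_\kappa}$ we get $|P_\kappa-P_r|\le C\rho^r$. So the optimal expected $h$-step cost $v$ from the origin satisfies $h\mathcal J(\kappa)-C\le v\le Ch$.

Let $D_t$ be $1$ plus the cost paid before time $t$ plus the optimal expected remaining cost. Then $D_0\ge1+v$, $D_h=1+\mathcal C$, and $D_t^+:=\mathbb E_tD_{t+1}\ge D_t$. The remaining cost is a nonnegative constant plus a positive semidefinite quadratic form with bounded matrix. Therefore

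$$\mathbb E_t|D_{t+1}-D_t^+|^r\le C(D_t^+)^{r/2},\qquad r=2,3.$$

Define $X_0=1+v$ and $X_{t+1}=X_tD_{t+1}/D_t^+$. This is a positive martingale with $X_t\le D_t\le D_t^+$, so

$$\mathbb E_tX_{t+1}^2\le X_t^2+CX_t,\qquad \mathbb E_tX_{t+1}^3\le X_t^3+CX_t^2.$$

It follows that $\mathbb EX_h^3\le C\tau^3$. Now apply $\min(y,b)\ge y-y^3/b^2$ with $y=X_h\le1+\mathcal C$ and $b=\lambda\tau^{3/2}$. ∎

By (6) and Lemma 1(b), the profile (5) is an exact NE among all control laws. Under it, $\bar Z_t$ has state matrix $F$ for every $N$. At $\epsilon=0$, (7) with $\kappa=\kappa^*$ is the tracking problem of [1] for $Y_t=F^t\nu_0$, and averaging its optimal feedback reproduces this trajectory. Thus $F^t\nu_0$ is a non-stationary equilibrium mean-field trajectory.

**Definition 1.** The *regret* and the *deviation gain* of $\pi$ under $\theta$ are

$$\mathrm{Reg}_T=\max_n\sum_{t<T}\mathbb E|d^n_t|^2,\qquad \mathrm{Gain}_T=\max_n\sup_{\pi'}\big[J^n_T(\pi)-J^n_T(\pi',\pi^{-n})\big].$$

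The deviation $\pi'$ may depend on $\theta$ and $T$. By (6), regret is equivalent to the cumulative Bellman error, as in single-agent LQ control. We will also bound $|J^n_T-TJ^*|$.

## III. Impartial Learning Algorithm for Non-stationary LQ-MFGs

Every prescribed action is a function of the shared state history. Hence everyone can form the regressor $\phi^j_t\in\mathbb R^{m+p}$, consisting of $Z^j_t$ and agent $j$'s *prescribed* action. If $j$ complies, then $Z^j_{t+1}=\theta\phi^j_t+W_t^j$.

The algorithm has four constants: a small $\delta>0$, large $\beta$ and $a$, and a large integer $\ell$. They are chosen in this order in Section IV and depend only on the fixed data. For $k\ge0$, set

$$\tau_k=2^k\ell N,\qquad b_k=\tau_k^a,\qquad \beta_k=\beta N/\tau_k.$$

**Algorithm 1.** Epoch $k=1,2,\dots$ lasts $\tau_k$ steps.

1. **Probe.** For $\ell$ steps, play $U^j=-K_0Z^j+(\sin Z^j_1,\dots,\sin Z^j_p)^\top$, where the subscripts denote coordinates.

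2. **Pilot.** Use a fixed partition of the agents into three groups of size at least $N/5$. For each group, fit $\theta$ by least squares on all its probing data so far. Let $\theta_k^\circ$ be a point of $\Theta$ nearest to the entrywise median of the three fits. Let $[\cdot]_k$ be the projection onto the ball of radius $2\delta$ about $\theta^\circ_k$.

3. **Gains.** With $\hat\theta^j_0=\theta_1^\circ$, set
$$G_j=G\big([\hat\theta^j_{k-1}]_k\big),\qquad H_j=H\Big(\Big[\epsilon\sum_{i\ne j}\hat\theta^i_{k-1}\Big]_k\Big).$$

4. **Play.** At each remaining step, play $U^j=-K_0Z^j$ if $\max_i|Z^i|>b_k$. Otherwise play
$$U^j=-G_j\bar Z-H_j\tilde Z^j+\epsilon\sum_{i=1}^NH_i\tilde Z^i. \tag{8}$$

5. **Estimate.** For each $j$, start from $R^j=I_{m+p}$ and compute over the play stage
$$w^j_t=\frac{(R^j_t)^\top\phi^j_t}{|R^j_t|/\beta_k+|\phi^j_t|^2},\qquad R^j_{t+1}=R^j_t-\phi^j_t(w^j_t)^\top, \tag{9}$$
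$$\hat\theta_k^j=\theta_1^\circ+\sum_t(Z^j_{t+1}-\theta_1^\circ\phi^j_t)(w^j_t)^\top.$$

For $N=2$, rule (8) reads $U^1=-G_1\bar Z+H_2\tilde Z^2$, and both gains come from agent 1's data. In this case each agent uses its own least-squares fit, projected onto $\Theta$, as its pilot. Statements below about pilots and gains then refer to those used by compliant agents.

The purpose of (8) is the identity

$$\epsilon\sum_{j\ne n}U^j=-\Big(\epsilon\sum_{j\ne n}G_j\Big)\bar Z+\epsilon H_n\tilde Z^n. \tag{10}$$

While (8) is in force, agent $n$ therefore faces exactly problem (7), with

$$\kappa^n_k=\Big(\epsilon\sum_{j\ne n}G_j,\ H_n\Big).$$

Its own estimate $\hat\theta_{k-1}^n$ helps every other agent, but cancels from the only aggregate that matters to it.

Agent $n$ can still move the others' regressors. The estimator (9) is designed to stay nearly unbiased under this influence. It is the recursion of [18], with the fixed regularizer replaced by $|R_t|/\beta_k$. This change avoids a logarithmic loss in variance.

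## IV. Analysis

Throughout Sections IV-A and IV-B, at most one agent $n$ deviates. Let $\mathcal I$ be the set of compliant agents. In epoch $k$, write $\tau=\tau_k$, and let $s$ be the first time of the play stage. Put $q=8a+8$ and define three events:

- $\mathcal G_k$: $|\theta^\circ_k-\theta|\le\delta$.
- $\mathcal N_k$: every $|Z_0^i|$ and every $|W^i_t|$ up to the end of epoch $k$ is at most $\tau$, and $\sum_{t\in\text{epoch }k}|W^i_t|^2\le2\tau\operatorname{Tr}\Sigma_w$ for all $i$.
- $\mathcal B_k$: the deviator has $\sum|e^n_t|^2>\tau^{3/2}$ over the play stage. This event is empty if nobody deviates.

Write $\chi_k=\mathbb P(\mathcal B_k)$ and $\chi_0=0$. Gaussian tail bounds and $N\le\tau$ give $\mathbb P(\mathcal N_k^c)\le Ce^{-c\tau}$.

Take $\delta$ so small that the closed $2\delta$-neighborhood of $\Theta$ is regular. All gains are then bounded, so $|U^j_t+K_0Z^j_t|\le Cb_k$ in epoch $k$ for $j\in\mathcal I$. Up to and including the first time of play stage $k+1$, for $k\ge0$, we thus have

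$$|Z^j_t|\le Cb_k+|\Xi^j_t|,\qquad j\in\mathcal I, \tag{11}$$

where $\Xi^j_0=Z^j_0$ and $\Xi^j_{t+1}=(A-BK_0)\Xi^j_t+W^j_t$. This $C$ does not depend on $a$ or $\ell$.

### A. Non-asymptotic regret

We first control the states. The *linear continuation* of epoch $k$ is the process that agrees with the actual one up to time $s$, after which compliant agents use (8) regardless of the threshold. It has the same noise and the same deviating control law.

Put $\langle x\rangle_j=|x^j|+|\mathcal I|^{-1}\sum_{i\in\mathcal I}|x^i|$. Let $o_t=|e^n_t|/N$ if $n$ deviates, and $o_t=0$ otherwise.

**Lemma 2.** *If $\delta$ is small, then on $\mathcal G_k$ the linear continuation satisfies, for $j\in\mathcal I$,*

$$|\phi_t^j|\le C\rho^{t-s}\langle Z_s\rangle_j+Co_t+C\sum_{r=s}^{t-1}\rho^{t-r}\big(\langle W_r\rangle_j+o_r\big). \tag{12}$$

*If also $a$ is large, it coincides with the actual play stage on $(\mathcal G_k\cap\mathcal N_k)\setminus\mathcal B_k$.*

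*Proof.* On $\mathcal G_k$, all gains are within $C\delta$ of their true values. We take $\delta$ small enough that Lemma 1 applies to $\kappa_k^n$. Since $\sum_i\tilde Z^i=0$,

$$d^j=-(G_j-G)\bar Z-(H_j-H)\tilde Z^j+\epsilon\sum_i(H_i-H)\tilde Z^i. \tag{13}$$

Let $\bar X$ be the mean state of $\mathcal I$. Then $|\bar X-\bar Z|=o_t$, and a deviator has $|\tilde Z^n|/N\le o_t$. Hence

$$\big|U^j+G\bar X+H(Z^j-\bar X)\big|\le C\delta\langle Z\rangle_j+Co_t.$$

Apart from these errors and the noise, $\bar X$ and $Z^j-\bar X$ evolve with matrices $F$ and $L$.

Choose Lyapunov norms, uniformly equivalent to the Euclidean norm, in which $F$ and $L$ contract by a factor $\rho_0<1$. Let $y^j$ be the sum of the respective norms of $\bar X$ and $Z^j-\bar X$, and let $\bar y$ be its average over $\mathcal I$. Then

$$y^j_{t+1}+\bar y_{t+1}\le(\rho_0+C\delta)(y_t^j+\bar y_t)+C(\langle W_t\rangle_j+o_t).$$

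For small $\delta$ this proves (12).

Now work on $(\mathcal G_k\cap\mathcal N_k)\setminus\mathcal B_k$, and suppose the two state paths agree through time $t$. By (11), (12) and $Z^n=Y^n+e^n$, every state at time $t$ has norm at most $C(b_{k-1}+\tau)\le C2^{-a}b_k$. This $C$ does not depend on $a$ or $\ell$. For large $a$ the threshold is not exceeded, and the claim follows by induction. ∎

Next we show that no agent can spoil the pilot.

**Proposition 2.** *If $\ell$ is large, then under any deviation,*

$$\mathbb P(\mathcal G_k^c)\le C\tau_k^{-q},\qquad \|\theta^\circ_1-\theta\|_4\le CN^{-1/2}.$$

*Proof.* Two groups are compliant. If both of their fits have error at most $y$, the pilot has error at most $3y$. It therefore suffices to study one compliant group, which is a single agent when $N=2$. It has $M\ge k\ell N/5$ samples and Gram matrix $V=\sum\phi\phi^\top$.

Given the past, the states at a probing step are independent Gaussians with covariance $\Sigma_0$ or $\Sigma_w$. Let $z,z'$ be independent copies of one such state. For a unit vector $v$, the function $v^\top\phi(z)$ is analytic and nonconstant, so $v^\top(\phi(z)-\phi(z'))\ne0$ almost surely. The law of this difference depends on the mean of $z$ only modulo $2\pi$. By compactness, its modulus is at least $2c$ with probability at least $1/2$, uniformly in $v$ and the mean.

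Hence each sample has $|v^\top\phi|\ge c$ with conditional probability at least $1/4$. Azuma's inequality and a net of mesh $c/\sqrt\Lambda$ on the unit sphere give, for $\Lambda\ge1$,

$$\mathbb P\big(\lambda_{\min}(V)<cM,\ \operatorname{Tr}V\le\Lambda M\big)\le C\Lambda^Ce^{-cM}.$$

We now use [23, Theorem 1]. For predictable $\phi_i$ and conditionally centered $\sigma$-sub-Gaussian scalars $\eta_i$, it states that with probability at least $1-e^{-x}$,

$$\Big|\sum_i\eta_i\phi_i\Big|^2_{(V+MI)^{-1}}\le\sigma^2\big(\log\det(I+V/M)+2x\big).$$

Apply this to each noise coordinate. The fit $\theta^{\rm LS}$ then satisfies

$$\mathbb P\big(|\theta^{\rm LS}-\theta|>y,\ \operatorname{Tr}V\le\Lambda M\big)\le C\Lambda^Ce^{-cMy^2},\qquad 0<y\le1, \tag{14}$$

with constants independent of $a$ and $\ell$.

On $\mathcal N_k$, (11) allows $\Lambda=Cb_k^2$. Take $y=\delta/3$. Since $\log\tau_k\le kN(2+\log\ell)$, a large $\ell$ gives the first claim.

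For $k=1$, stability of $A-BK_0$ gives $\operatorname{Tr}V\le C(M+\sum|Z_0^j|^2+\sum|W^j_t|^2)$. So a constant $\Lambda$ works outside an event of probability $Ce^{-cM}$. Integrating (14) and using boundedness of $\Theta$ gives the second claim. ∎

The next result says that biasing another agent's estimate requires the expensive event $\mathcal B_k$. Write $\Delta^j_k=\hat\theta^j_k-\theta$.

**Proposition 3.** *If $\delta$ is small and $\beta$ is large, then under any deviation, for $j\in\mathcal I$ and $k\ge0$,*

$$|\mathbb E\Delta^j_k|+\mathbb E|\Delta_k^j|^2\le C(N/\tau_k+\chi_k). \tag{15}$$

*If all agents comply, then*

$$\|\Delta^j_k\|_4\le C\sqrt{N/\tau_k},\qquad \Big\|\epsilon\sum_{i\ne j}\Delta^i_k\Big\|_4\le C\tau_k^{-1/2}. \tag{16}$$

*Proof.* The case $k=0$ follows from Proposition 2. For $k\ge1$, let $R^j$ be the final matrix in (9). Then

$$\Delta^j_k=(\theta_1^\circ-\theta)R^j+\sum_tW^j_t(w^j_t)^\top. \tag{17}$$

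We omit the superscript $j$ when it is clear.

*Step 1: the noise term.* Put $r_t=|R_t|$ and $\alpha_t=(r_t/\beta_k+|\phi_t|^2)^{-1}$. Then $R_{t+1}=(I-\alpha_t\phi_t\phi_t^\top)R_t$ stays invertible, and

$$r_t-r_{t+1}\ge\frac{r_t^2-r_{t+1}^2}{2r_t}\ge\frac{\alpha_t|R_t^\top\phi_t|^2}{2r_t}\ge\frac{|w_t|^2}{2\beta_k}. \tag{18}$$

So $\sum_t|w_t|^2\le C\beta_k$ on every path. The last term of (17) is thus a centered martingale with conditionally Gaussian increments and total conditional variance at most $CN/\tau$. Its $L^4$ norm is at most $C\sqrt{N/\tau}$. Different agents have independent noises, so the average of $N-1$ such terms has $L^4$ norm at most $C\tau^{-1/2}$.

*Step 2: excitation.* Consider the linear continuation on $\mathcal G_k$. For $i\ne j$, the coefficient of $Z^i$ in (8) is

$$\frac1N\Big(H_j-G_j+\gamma H_i-\frac\gamma N\sum_lH_l\Big)=\frac1N\big(\gamma K+O(\delta)\big).$$

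Since $K$ has rank $p$, this coefficient has smallest singular value at least $c/N$ when $\delta$ is small. The coefficient $\Gamma$ of $Z^j$ is bounded.

Whatever the deviator does, the states at a time $t>s$ are independent Gaussians with covariance $\Sigma_w$, given the past. Therefore, for $v=(x,y)$,

$$\operatorname{Var}_{t-1}(v^\top\phi_t)\ge c\big(|x+\Gamma^\top y|^2+|y|^2/N\big)\ge c|v|^2/N.$$

The matrix $R_t$ is determined at time $t-1$. By the Paley–Zygmund inequality,

$$|R_t^\top\phi_t|^2\ge cr_t^2/N \tag{19}$$

has conditional probability at least $1/12$. There are at least $\tau/2$ such times $t$. So (19) holds at no fewer than $\tau/50$ of them, outside an event of probability $e^{-c\tau}$.

*Step 3: the residual.* On $(\mathcal G_k\cap\mathcal N_k)\setminus\mathcal B_k$, Lemma 2 gives $|\phi_t|\le C\rho^{t-s}b_k+y_t$, where

$$\sum_ty_t^2\le C(\tau+\tau^{3/2}/N^2)\le C\tau\sqrt{\tau/N}.$$

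For large $\tau$, all but $\tau/100$ steps therefore have $|\phi_t|^2\le\Lambda:=C\sqrt{\tau/N}$. Outside the exceptional event of Step 2, at least $\tau/100$ steps satisfy both this bound and (19). At each of them, (18) gives

$$r_t-r_{t+1}\ge\frac cN\min(\beta_k,\ r_t/\Lambda).$$

This $c$ does not depend on $\beta$, $a$ or $\ell$. Since $r_t$ decreases from $\sqrt{m+p}$, the minimum equals $\beta_k$ at no more than $C\tau/\beta\le\tau/200$ of these steps when $\beta$ is large. The remaining steps give

$$|R^j|\le Ce^{-c\tau/(N\Lambda)}\le Ce^{-c\sqrt{\tau/N}}\le CN/\tau.$$

Thus $\mathbb P(|R^j|>CN/\tau)\le\chi_k+C\tau^{-q}$ in the actual system. Enlarging $C$ covers bounded $\tau$.

Both $R^j$ and $\theta_1^\circ-\theta$ are bounded, so (17) gives (15). If all comply, Proposition 2 gives

$$\|(\theta_1^\circ-\theta)R^j\|_4\le C\sqrt N/\tau+C\tau^{-q/4}\le C\tau^{-1/2}.$$

Together with Step 1, this proves (16). ∎

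**Lemma 3.** *If every agent other than $n$ complies, then*

$$\big|\mathbb E[\mathbf 1_{\mathcal G_k}\mathcal J(\kappa_k^n)]-J^*\big|\le C(1/\tau_k+\chi_{k-1}).$$

*Proof.* On $\mathcal G_k$, the projection $[\cdot]_k$ fixes the $\delta$-ball about $\theta$ and does not increase distance to $\theta$. Hence, for every $x$,

$$|G([x]_k)-G(\theta)-DG(\theta)(x-\theta)|\le C|x-\theta|^2,$$

and likewise for $H$. By Lemma 1(a), there is a deterministic $g$ with $|g|\le C/N$ such that, on $\mathcal G_k$,

$$\Big|\mathcal J(\kappa_k^n)-J^*-\epsilon\sum_{j\ne n}\operatorname{Tr}(g^\top\Delta^j_{k-1})\Big|\le\frac{C\epsilon}N\sum_{j\ne n}|\Delta^j_{k-1}|^2.$$

Take expectations and use (15). By Cauchy–Schwarz and Proposition 2, the indicator changes the constant and linear terms by $O(\tau^{-q/2})$. ∎

**Theorem 1.** *Under Assumption 1, let all agents follow Algorithm 1. For all $\theta\in\Theta$, $N\ge2$, $T\ge1$ and $n$,*

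$$\mathrm{Reg}_T\le C\log(2+T/N),\qquad J^n_T\le TJ^*+C\log(2+T/N).$$

*Moreover, $\|\bar Z_t-F^{t-\ell}\bar Z_\ell\|_2\le CN^{-1/2}$ for $\ell\le t\le\tau_1$.*

The last statement says that a large population follows the non-stationary equilibrium mean field after a constant number of steps.

*Proof.* At most $C\log(2+T/N)$ epochs meet $[0,T)$. It suffices to show that each contributes $O(1)$ to regret and excess cost.

Let $\mathcal E=\mathcal G_k\cap\mathcal N_k$. By (11), Proposition 2 and Hölder's inequality, states and actions restricted to $\mathcal E^c$ have $L^4$ norm at most $Cb_k\tau^{-q/8}=C/\tau$. So $\mathcal E^c$ contributes $O(1)$.

On $\mathcal E$, Lemma 2 applies, and $\rho^{\tau-\ell}b_k\le C$. Hence the states at the end of each epoch are uniformly bounded in $L^4$, as are the initial states. They stay bounded through the next $\ell$ probing steps, which also contribute $O(1)$.

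It remains to treat the linear continuation on $\mathcal G_k$. All norms below are restricted to this event. Lemma 2 gives $\|Z^j_t\|_4\le C$. Averaging (8) gives

$$\bar U=-\Big(\frac1N\sum_jG_j\Big)\bar Z+\frac\epsilon N\sum_iH_i\tilde Z^i.$$

The last term has $L^4$ norm $O(1/N)$, and the averaged noise has $L^4$ norm $O(N^{-1/2})$. The state matrix of $\bar Z$ is $F+O(\delta)$. Consequently,

$$\|\bar Z_t\|_4+\|Y^n_t\|_4\le C(\rho^{t-s}+N^{-1/2}).$$

By (16), $\|G_j-G\|_4\le C\sqrt{N/\tau}$ and $\|H_j-H\|_4\le C\tau^{-1/2}$. Substituting into (13) and Lemma 1(a), we find

$$\|d^n_t\|_2+\|U^n_t-u_{\kappa_k^n}(Z^n_t,Y^n_t)\|_2\le C(\rho^{t-s}+\tau^{-1/2}). \tag{20}$$

The squares sum to $O(1)$ over the epoch, which proves the regret bound.

By (10) and the Bellman identity for (7), the expected cost on $\mathcal G_k$ of the first $h\le\tau-\ell$ play steps is at most

$$h\,\mathbb E[\mathbf 1_{\mathcal G_k}\mathcal J(\kappa^n_k)]+C+C\sum_t\|U^n_t-u_{\kappa_k^n}(Z^n_t,Y^n_t)\|_2^2.$$

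Lemma 3 and (20) bound this by $hJ^*+C$.

In epoch 1, all gains are computed from $\theta_1^\circ$, so $\|d^j_t\|_2\le CN^{-1/2}$ during its play stage. The last claim follows from $\bar Z_{t+1}=F\bar Z_t+N^{-1}\sum_j(Bd^j_t+W_t^j)$. ∎

### B. Exact NE and deviation bound

**Theorem 2.** *Under Assumption 1, let $\pi$ be Algorithm 1. For all $\theta\in\Theta$, $N\ge2$, $T\ge1$, every agent $n$ and every control law $\pi'$,*

$$J^n_T(\pi',\pi^{-n})\ge TJ^*-C\log(2+T/N).$$

*Consequently,*

$$\mathrm{Gain}_T+|J^n_T(\pi)-TJ^*|\le C\log(2+T/N),$$

*and $\pi$ is an exact NE of the average-cost game, simultaneously for every $\theta\in\Theta$.*

*Proof.* Let $\mathcal C_k$ and $\mathcal C_k'$ be the deviator's costs in play stage $k$, in the actual system and in the linear continuation respectively. On $\mathcal B_k$ we have $\mathcal C_k\ge2\lambda\tau_k^{3/2}$. On $(\mathcal G_k\cap\mathcal N_k)\setminus\mathcal B_k$, Lemma 2 gives $\mathcal C_k=\mathcal C'_k$. Therefore, on every path,

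$$\mathcal C_k\ge\mathbf 1_{\mathcal G_k\cap\mathcal N_k}\min(\mathcal C'_k,\lambda\tau_k^{3/2})+\lambda\tau_k^{3/2}\mathbf 1_{\mathcal B_k}.$$

Dropping $\mathcal N_k$ changes the expectation by $O(1)$. Both $\mathcal G_k$ and $\kappa^n_k$ are determined at time $s$. By (10), we may apply Lemma 1(b) conditionally at that time. Lemma 3 then gives

$$\mathbb E\,\mathcal C_k\ge\tau_kJ^*-C-C\tau_k\chi_{k-1}+\lambda\tau_k^{3/2}\chi_k. \tag{21}$$

Here $\ell J^*$ has been absorbed into $C$, and the cost of the probing steps is nonnegative.

If $T$ cuts the last epoch short, repeat the argument with all sums stopped at $T$. This gives (21) with $\tau_kJ^*$ replaced by the elapsed length times $J^*$, and with the final term omitted.

Now sum over epochs. The total coefficient of $\chi_k$ is at least $\lambda\tau_k^{3/2}-2C\tau_k$. This is nonnegative for large $\tau_k$ and is always bounded below by a constant. Each epoch thus saves the deviator at most a constant, which proves the first claim.

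The second claim follows from Theorem 1. Dividing by $T$ gives the NE property. ∎

### C. Lower bounds

We first show that incentives cost nothing in the order of regret. Bold letters denote vectors stacked over agents. In this subsection, $s$ is a scalar parameter.

**Theorem 3.** *Suppose $\Theta$ has nonempty interior. For all $N\ge2$ and $T\ge1$, every algorithm satisfies*

$$\sup_{\theta\in\Theta}\mathrm{Reg}_T\ge c\log(2+T/N).$$

*This holds even if one controller sees all data and chooses all actions.*

*Proof.* Fix an interior point $\theta_0$ and consider a line $\theta_s=\theta_0+s\Delta$. Write (5) as $\mathbf u_{\theta_s}=-\Gamma_s\mathbf Z$, and use dots for derivatives in $s$. Then $|\dot\Gamma|^2=|\dot G|^2+(N-1)|\dot H|^2$, and the derivatives of $\Gamma_s$ are bounded in operator norm.

*Step 1: choice of direction.* First take $\Delta=[BH\ \ B]$, evaluated at $\theta_0$. If $\epsilon=0$ or $A$ is stable, then (3) and (4) show that $X=P+\Pi$ satisfies

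$$C_UH=\gamma B^\top XL,\qquad X=C_Z+\gamma^{-2}H^\top C_UH+L^\top XL.$$

Suppose $\dot H=0$ at $s=0$. Then $\dot L=0$, so $\dot X=0$, so $B^\top XL=0$. This is impossible, since that matrix has rank $p$. By continuity in $\epsilon$, we have $|\dot H|\ge c$ whenever $A$ is stable or $N$ exceeds some $N_0$.

In the remaining cases, $N\le N_0$ and $G\ne0$. There we take $\Delta=[0\ \ B]$, for which $G_s=G/(1+s)$. Thus $|\dot\Gamma_0|^2\ge cN$ in every case.

For $|s|\le\eta/\sqrt N$, with $\eta$ a small constant, we also have

$$\sum_n|\Delta\phi^n|^2\le C\big(|\mathbf d|^2+N|\bar Z|^2+|\mathbf Z|^2/N\big), \tag{22}$$

where $\phi^n=(Z^n,U^n)$. For the first direction, this follows from

$$H_0Z^n+U^n=d^n+(H_0-G_s)\bar Z+(H_0-H_s)\tilde Z^n.$$

For the second, it holds because $N$ is bounded.

*Step 2: information.* Give $s$ the cosine-squared prior on $|s|\le\eta/\sqrt N$, whose Fisher information is $O(N)$. Expectations now include this prior. Put $r_t=\|\mathbf d_t\|_2/\sqrt N$ and $\mathcal R=\sum_{t<T}r_t^2\le\sup_\theta\mathrm{Reg}_T$. We may assume $\mathcal R<\infty$.

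Let $\mathbf Z^*$ be the equilibrium trajectory with the same initial state and noise, and put $\bar r_t=\|\mathbf Z_t-\mathbf Z^*_t\|_2/\sqrt N$. Stability of $F$ and $L$ gives

$$\sum_{t<T}\bar r_t^2\le C\mathcal R,\qquad \mathbb E|\mathbf Z^*_t|^2\le CN,\qquad \mathbb E|\bar Z^*_t|^2\le C(\rho^t+1/N).$$

Let $\sigma_t$ be the $s$-derivative of the log joint density of $s$ and the history through time $t$. It is the prior score plus the martingale $\sum_{i<t}\sum_n(W^n_i)^\top\Sigma_w^{-1}\Delta\phi^n_i$. By (22),

$$\mathbb E\sigma_t^2\le C(N+t+N\mathcal R).$$

*Step 3: van Trees argument.* The unit vector $v=\dot\Gamma_0\mathbf Z_t/|\dot\Gamma_0\mathbf Z_t|$ is a function of the history, and $\mathbf d_t=\mathbf U_t+\Gamma_s\mathbf Z_t$. Integration by parts in $s$ gives

$$-\mathbb E[\sigma_tv^\top\mathbf d_t]=\mathbb E[v^\top\dot\Gamma_s\mathbf Z_t]\ge c\sqrt N-C\eta(1+\bar r_t).$$

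Here we used $\mathbb E|\dot\Gamma_0\mathbf Z_t|\ge c|\dot\Gamma_0|$, which holds because $\mathbf Z_t$ is conditionally Gaussian with covariance at least $cI$.

For small $\eta$, Cauchy–Schwarz yields $r_t^2+\bar r_t^2\ge c/(N+t+N\mathcal R)$. Summing over $t$,

$$\mathcal R\ge c\log\Big(1+\frac T{N(1+\mathcal R)}\Big)\ge c\log(1+T/N)-c\mathcal R.$$

Hence $\mathcal R\ge c\log(1+T/N)$.

Finally, repeat Step 3 at $t=0$ with the prior supported on $|s|\le\eta$. Then $\mathbb E\sigma_0^2\le C$ and the error term is $C\eta\sqrt N$, so $r_0\ge c$. The two bounds together prove the theorem. ∎

One might hope to replace (8) by the equilibrium feedback of a single robust estimate. This fails even in the scalar game.

Fix $N\ge2$, $m=p=1$ and a known $B\ne0$. Let $A$ lie in a nondegenerate compact interval $I\subset(0,1)$, short enough that $|A-\gamma BK(A')|<1$ for all $A,A'\in I$. Theorems 1 and 2 apply with $K_0=0$.

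A *common-estimate rule* plays $U^j_t=-K(\hat A_t)e^j_t$ for all $j$. Here $\hat A_t\in I$ is an arbitrary measurable function of the state history, recomputed at times $0,1,2,4,\dots$ and held fixed in between. Pooled least squares, medians and trimmed means are all allowed.

**Theorem 4.** *For a common-estimate rule and $T\ge2$, put $\mathcal R=\log T+\sup_{A\in I}\mathrm{Reg}_T$. Then*

$$\sup_{A\in I}\mathrm{Gain}_T\ge c\sqrt{T/\mathcal R}-C\mathcal R,$$

*where $c,C$ may depend on $N$ but not on the rule. In particular, $\sup_A\mathrm{Reg}_T+\sup_A\mathrm{Gain}_T=\Omega(T^{1/3})$, and logarithmic regret forces a gain of $\Omega(\sqrt{T/\log T})$.*

*Proof.* Since $\mathrm{Gain}_T\ge0$, we may assume that $T$ is large and $\mathcal R\le T^{1/3}$. Write $\hat K_t=K(\hat A_t)$ and

$$X=\sum_{t<T}(\hat K_t-K(A)),\qquad Q=\sum_{t<T}(\hat K_t-K(A))^2.$$

Outside the $O(\log T)$ update times, $\hat K_t$ is determined at time $t-1$, and $\mathbb E_{t-1}(e^n_t)^2\ge\Sigma_w$. Hence $\mathbb EQ\le C\mathcal R$ and $\|X\|_2\le C\sqrt{T\mathcal R}$.

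*Step 1: some agent has influence.* We have

$$f(A):=\mathbb E_A\sum_{t<T}\hat K_t=TK(A)+O(\sqrt{T\mathcal R}).$$

The function $K$ is analytic and nonzero on $(0,1)$ and tends to $0$ at $0$, so it is not constant on $I$. By the mean value theorem, $|f'(A)|\ge cT$ for some $A\in I$. Fix this $A$.

Differentiating the likelihood gives $f'(A)=\sum_n\mathbb E[X\sigma^n]$, where $\sigma^n=\sum_{t<T}Z^n_tW^n_t/\Sigma_w$. So $|\mathbb E[X\sigma^n]|\ge cT$ for some $n$.

*Step 2: the deviation.* Let this agent add $sZ^n_t/B$ to its action, where $|s|=\eta/\sqrt{T\mathcal R}$. Write $\mathbb E^s$ for the resulting expectation. The state history has likelihood ratio

$$\Lambda=\exp(s\sigma^n-s^2\iota/2),\qquad \iota=\sum_{t<T}(Z_t^n)^2/\Sigma_w.$$

Without the deviation, each closed-loop matrix is symmetric with eigenvalues $A$ and $A-\gamma B\hat K_t$, so it is a uniform contraction. Thus $\iota\le C(|\mathbf Z_0|^2+\sum_{t<T}|\mathbf W_t|^2)$. For small $|u|$, the exponential martingale and Cauchy–Schwarz give

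$$\mathbb Ee^{u\sigma^n}\le(\mathbb Ee^{2u^2\iota})^{1/2}\le e^{Cu^2T}.$$

It follows that $\|\Lambda-1-s\sigma^n\|_2\le Cs^2T$. Since $s^2T\log T\le\eta^2$, it also follows that $\|\Lambda\|_{\log T}\le C$. Hölder's inequality and $Q\le CT$ now give $\mathbb E^sQ\le C\mathcal R$. Moreover,

$$\mathbb E^sX-\mathbb EX=s\,\mathbb E[X\sigma^n]+O(s^2T\sqrt{T\mathcal R}).$$

For small $\eta$, this has magnitude at least $c\sqrt{T/\mathcal R}$, and the agent chooses its sign through that of $s$.

*Step 3: the profit.* Let $\psi(\hat K,s)$ be agent $n$'s average cost under this deviation when the common gain is constantly $\hat K$. The function $\psi$ is smooth, and $\partial_s\psi(K,0)=0$ by (6). Also

$$\psi(\hat K,0)=\frac{\gamma\Sigma_w(C_Z+C_U\hat K^2)}{1-(A-\gamma B\hat K)^2},\qquad g:=\partial_{\hat K}\psi(K,0)=-\frac{2\epsilon\gamma\Sigma_wC_UK}{1-L^2}\ne0,$$

where the derivative is simplified using (4).

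By uniform stability, each of the $O(\log T)$ intervals between updates contributes a bounded transient. Hence

$$J^n_T=\mathbb E^s\sum_{t<T}\psi(\hat K_t,s)+O(\log T)=TJ^*+g\,\mathbb E^sX+O(\mathcal R).$$

The same formula holds at $s=0$. Subtracting and choosing the sign of $s$ completes the proof. ∎

## V. Concluding Remarks

Selfish agents in the LQ-MFG of [1] can learn an exact finite-population equilibrium at the best rate available to a central controller, using an algorithm that is itself an equilibrium. Three facts make this possible. The coupling excites the system, rule (8) cancels each agent's estimate from the aggregate it faces, and biasing the other estimates costs more than it earns.

Unlike [1], our method is model-based, assumes known positive definite costs, and uses the shared state history throughout. We have not treated coalitions or non-regular models. Theorem 3 bounds regret, and we do not claim that the deviation gain alone must grow logarithmically.

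## References

[1] M. A. uz Zaman, K. Zhang, E. Miehling, and T. Başar, "Reinforcement learning in non-stationary discrete-time linear-quadratic mean-field games," *IEEE CDC*, 2020.

[2] M. Huang, P. E. Caines, and R. P. Malhamé, "Large-population cost-coupled LQG problems with nonuniform agents," *IEEE Trans. Autom. Control*, 2007.

[3] J.-M. Lasry and P.-L. Lions, "Mean field games," *Japanese J. Math.*, 2007.

[4] R. I. Brafman and M. Tennenholtz, "Efficient learning equilibrium," *Artificial Intelligence*, 2004.

[5] M. A. uz Zaman, E. Miehling, and T. Başar, "Reinforcement learning for non-stationary discrete-time linear-quadratic mean-field games in multiple populations," *Dynamic Games and Applications*, 2023.

[6] M. A. uz Zaman, A. Koppel, S. Bhatt, and T. Başar, "Oracle-free reinforcement learning in mean-field games along a single sample path," *AISTATS*, 2023.

[7] A. C. Kizilkale and P. E. Caines, "Mean field stochastic adaptive control," *IEEE Trans. Autom. Control*, 2013.

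[8] N. Liu and L. Guo, "Stochastic adaptive linear quadratic differential games," arXiv:2204.08869.

[9] D. Chu, X. Gao, and Y. Zhang, "Learning under opponent unawareness in linear-quadratic stochastic games," arXiv:2608.08268.

[10] A. Cohen, R. He, and Y. Wang, "Thompson sampling algorithm for stochastic games," arXiv:2601.20973.

[11] M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar, and Y. Ouyang, "Thompson sampling for linear quadratic mean-field teams," arXiv:2011.04686.

[12] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[13] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, "On adaptive linear-quadratic regulators," *Automatica*, 2020.

[14] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," *ICML*, 2020.

[15] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063.

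[16] Y. Chen, X. Zhu, and K. Kandasamy, "Mechanism design for collaborative normal mean estimation," arXiv:2306.06351.

[17] C. d'Aspremont and L.-A. Gérard-Varet, "Incentives and incomplete information," *J. Public Economics*, 1979.

[18] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy, "Accurate inference for adaptive linear models," *ICML*, 2018.

[19] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, 1993.

[20] X. Chen and M. Huang, "Linear-quadratic mean field control: The invariant subspace method," *Automatica*, 2019.

[21] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," *IEEE Trans. Autom. Control*, 2024.

[22] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[23] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.
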